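# Local Linear Regression for Commuting Positive Definite Matrices Is NP-Hard under the Trace Metric

Claude

*Autonomous unpublished manuscript*

## Summary

Local linear regression with $m\times m$ symmetric positive definite (SPD) responses has a closed form under the Log-Euclidean metric. Under the trace metric it requires a least squares geodesic. The two metrics agree on commuting matrices, so one would expect the two estimators to agree on commuting responses. We prove that they do so for all such responses if and only if $m\le2$ or the kernel window contains at most four distinct design points. In every other case there are widely dispersed diagonal responses for which the Log-Euclidean fit is the identity matrix, while every trace metric fit has a correlation arbitrarily close to $\pm1$ at a design point. For commuting responses, the Log-Euclidean fit is always a strict local minimizer of the trace metric criterion, and its value is at most twice the minimum. When $m$ is part of the input, it is NP-hard to approximate the remaining improvement within some constant factor, or to compute the fitted correlations within $1/10$. This holds even for diagonal responses at nine fixed design points.

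## 1. Introduction

Diffusion tensors, deformation tensors and covariance matrices are often observed along a covariate such as time or arc-length. Yuan et al. (2012) introduced intrinsic local polynomial regression for smoothing such SPD data. They developed it under the Log-Euclidean metric (Arsigny et al., 2007) and the trace, or affine invariant, metric (Pennec et al., 2006). Their Log-Euclidean estimator is explicit. For the trace metric they remarked that the criterion is non-convex beyond the local constant case and may have several local minimizers, and they minimized it by stochastic annealing. This leaves open whether an efficient algorithm with a global guarantee exists.

The local linear criterion under the trace metric is a weighted form of geodesic regression. Rentmeesters (2011) and Fletcher (2013) gave gradient methods for that problem, and the latter discussed existence and uniqueness in symmetric spaces. Schötz (2022) obtained convergence rates for local geodesic estimators. Hansen (2020) reported numerical evidence of non-convexity for SPD matrices and proposed a different criterion. Hanik and von Tycowicz (2026) proved local uniqueness and linear convergence for a related estimator on Lie groups when the data are concentrated. Camara et al. (2026) reported that a trace metric solver tends to stall on financial covariance matrices, and they relied mainly on the Log-Euclidean fit. We know of no published computational lower bound for least squares geodesic regression of SPD matrices.

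We prove such a bound in what appears to be the easiest case, that of commuting responses. These lie in a flat, totally geodesic submanifold on which the two metrics coincide. The two local constant estimators are then the same weighted geometric mean. It turns out that the least squares geodesic can leave this submanifold altogether. For commuting responses, our results are the following.

- We determine all matrix sizes and designs for which the two local linear estimators must agree. Disagreement first occurs for $3\times3$ matrices at five design points.
- We show that the Log-Euclidean estimator is always a non-degenerate local minimizer of the trace metric criterion, and that it approximates the minimum within a factor of two.
- We show that, unless P = NP, no algorithm running in time polynomial in the input size approximates the trace metric estimator for all $m$, even with a fixed set of nine design points.

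Section 2 formulates the questions. Section 3 gives the positive results, and Section 4 gives the counterexample and the hardness theorem. Section 5 discusses their scope. All proofs are in the appendix.

## 2. Intrinsic Local Linear Regression for Commuting SPD Matrices

Let $\mathrm{Sym}^+(m)$ be the set of real $m\times m$ SPD matrices. The geodesic distance of the trace metric is given by

$$g(P,S)^2=\mathrm{tr}\{\log^2(S^{-1/2}PS^{-1/2})\}.$$

Its geodesics are the curves

$$\gamma(x)=U\exp(x\Lambda)U^T,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m),\tag{1}$$

with $U$ invertible. The speed of (1) is the Euclidean norm $|\lambda|$.

Given observations $(x_i,S_i)$, $i=1,\dots,n$, a point $x_0$, a non-negative kernel $K$ and a bandwidth $h$, put $w_i=K_h(x_i-x_0)$. We discard observations of weight zero and assume that at least two distinct design points remain. The local linear estimator of Yuan et al. (2012) under the trace metric is $\hat D_{IT}(x_0)=\hat\gamma(x_0)$, where $\hat\gamma$ minimizes

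$$G_n(\gamma)=\sum_{i=1}^n w_i\,g(\gamma(x_i),S_i)^2\tag{2}$$

over all geodesics. The values of $\gamma$ at two distinct design points form a smooth global parametrization in which the sublevel sets of $G_n$ are compact. Hence the minimum, denoted by $\mathrm{RSS}_T$, is attained.

Suppose that the $S_i$ commute. After an orthogonal change of basis, $S_i=\Delta(y_i)$ with $y_i\in\mathbb R^m$, where $\Delta(y)=\exp\{\mathrm{diag}(y)\}$. We work in this basis throughout. Let $\ell$ be the weighted least squares line through the points $(x_i,y_i)$. Its residuals $r_i=y_i-\ell(x_i)$ satisfy

$$\sum_i w_ir_i=0,\qquad \sum_i w_ix_ir_i=0.\tag{3}$$

The Log-Euclidean local linear fit is $\gamma_L(x)=\Delta(\ell(x))$. It is also a geodesic of the trace metric, and

$$G_n(\gamma_L)=\sum_i w_i|r_i|^2=:\mathrm{RSS}_L .$$

Projection onto the diagonal matrices does not increase the distance to any response. However, it need not carry geodesics to geodesics, so it does not show that $\gamma_L$ minimizes (2). Three questions arise.

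(Q1) When is $\gamma_L$ the trace metric fit?

(Q2) How different can the two fits be otherwise?

(Q3) Can the trace metric fit be computed efficiently?

We measure departures from diagonal form by the correlation coefficients

$$\rho_{ab}(x)=\gamma(x)_{ab}\big/\{\gamma(x)_{aa}\gamma(x)_{bb}\}^{1/2}.$$

## 3. Agreement between the Log-Euclidean Metric and the Trace Metric

**Theorem 1.** *For diagonal responses and arbitrary positive weights, the following statements hold.*

i. *If $m\le2$, or if there are at most four distinct design points, then $\gamma_L$ is the unique global minimizer of $G_n$.*

ii. *For every $m$ and every design, $\gamma_L$ is a local minimizer of $G_n$ with positive definite Hessian.*

iii. *For every $m$ and every design, $\mathrm{RSS}_T\le \mathrm{RSS}_L\le2\,\mathrm{RSS}_T$.*

iv. *If a geodesic $\gamma\ne\gamma_L$ is diagonal at some $x\in\mathbb R$, then $G_n(\gamma)>\mathrm{RSS}_L$.*

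Theorem 1 places no restriction on the spread of the responses or on the number of replicates at a design point. By (ii), a gradient method started at the Log-Euclidean fit stays there, and a second-order check confirms a local minimum. By (iv), a better geodesic must avoid the diagonal matrices along its entire length.

## 4. Lower Bounds under the Trace Metric

### 4.1. Five Design Points

Both thresholds in Theorem 1 (i) are sharp.

**Theorem 2.** *Let $m\ge3$, and fix any design and positive weights with at least five distinct design points. Let $t_1<\dots<t_5$ be five of them. There are vectors $y_i^0$ and a constant $c>0$ such that, for all sufficiently large $R$, the responses $S_i=\Delta(Ry_i^0)$ have the following properties.*

i. *The Log-Euclidean fit is $\gamma_L\equiv I_m$, and $\mathrm{RSS}_T\le(1-c)\mathrm{RSS}_L$.*

ii. *Every global minimizer of $G_n$ satisfies $\rho_{12}(t_3)^2\ge1-e^{-cR}$.*

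iii. *No global minimizer is diagonal at any $x$, and $\hat D_{IT}(x_0)$ is not unique.*

For equal weights at $x=-2,-1,0,1,2$ and $m=3$, the logarithms of the diagonal entries are as follows.

| $x$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\log S_{11}$ | $-R$ | $2R$ | $-R$ | $0$ | $0$ |
| $\log S_{22}$ | $0$ | $0$ | $-R$ | $2R$ | $-R$ |
| $\log S_{33}$ | $0$ | $0$ | $0$ | $0$ | $0$ |

Every observation says that the first two variables are uncorrelated. For large $R$, the trace metric estimate at $x_0=0$ says that they are almost collinear. Deleting the constant third coordinate removes the effect, by Theorem 1 (i).

### 4.2. Computational Hardness

Call a geodesic *$\varepsilon$-optimal* if

$$G_n(\gamma)\le \mathrm{RSS}_T+\varepsilon(\mathrm{RSS}_L-\mathrm{RSS}_T).$$

Such a geodesic achieves at least a fraction $1-\varepsilon$ of the possible improvement on the Log-Euclidean fit. Every global minimizer is $\varepsilon$-optimal.

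**Theorem 3.** *There are an integer $L>3$ and a constant $\varepsilon>0$ with the following property. Let $x_0=-1$, and fix a kernel and bandwidth that give positive rational weights to the nine points $0,\pm1,\pm2,\pm3,\pm L$. Consider data sets with design points among these nine and with diagonal responses whose diagonal entries are integer powers of 2. The entries are written out in binary, and $m$ and $n$ are part of the input. Each of the following tasks is NP-hard.*

i. *Compute $\mathrm{RSS}_L-\mathrm{RSS}_T$ with relative error at most $\varepsilon$.*

ii. *For some $\varepsilon$-optimal geodesic, compute all the correlations $\rho_{ab}(x_0)$ with absolute error at most $1/10$.*

The Epanechnikov kernel with $h=L+2$ is one admissible choice. In particular, least squares geodesic regression of general SPD matrices is NP-hard. Unless P = NP, the annealing step of Yuan et al. (2012) cannot be replaced by a polynomial-time algorithm that succeeds on all inputs.

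The proof uses the mechanism of Theorem 2 to reward high correlation along the edges of a graph. The highly correlated edges are forced to form disjoint paths, and the coordinates on one path are forced to share a common trend. Choosing the best paths then encodes three-dimensional matching.

## 5. Conclusion and Discussion

For commuting responses, the Log-Euclidean local linear fit is always locally optimal under the trace metric and within a factor of two of the optimum. Its global optimality is guaranteed exactly when $m\le2$ or there are at most four distinct design points. In general, closing the remaining gap is NP-hard.

These are worst-case, finite sample statements. They are compatible with the asymptotic results of Yuan et al. (2012), which concern a fixed model and a shrinking bandwidth. Our examples use responses with very large condition numbers, and Theorem 3 requires $m$ to grow. We make no hardness claim for $m=3$, for bounded condition numbers, or for local polynomials of higher degree. Theorems 1 and 2 place the supremum of $\mathrm{RSS}_L/\mathrm{RSS}_T$ over commuting data in $(1,2]$, and its exact value remains open.

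## Appendix. Proofs

### A.1. Busemann Functions

We use the following standard facts (Bridson and Haefliger, 1999, Part II). Under the trace metric, $\mathrm{Sym}^+(m)$ is a complete, simply connected manifold of non-positive curvature. Congruences and inversion are isometries, and $\Delta$ is an isometric embedding of $\mathbb R^m$. Along a geodesic of speed $s$, both $g(P,\gamma(t))$ and $g(P,\gamma(t))^2-s^2t^2$ are convex in $t$.

It follows that $\phi_P(y)=g(P,\Delta(y))^2-|y|^2$ is convex on $\mathbb R^m$. Since $|g(P,\Delta(y))-|y||\le g(P,I_m)$, we may define

$$B(y,P)=\lim_{R\to\infty}\frac{\phi_P(Ry)}{2R}=|y|\lim_{R\to\infty}\{g(P,\Delta(Ry))-R|y|\}.\tag{4}$$

This is $|y|$ times a Busemann function. The next lemma collects the properties we need, most of which are classical. Let $\mathbf e_a$ be the $a$-th unit vector, $\mathbf 1_A=\sum_{a\in A}\mathbf e_a$, and $\mathbf 1$ the vector of ones. Let $P_A$ be the principal submatrix of $P$ indexed by $A$.

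**Lemma 1.**

i. *$B(y,\cdot)$ is $|y|$-Lipschitz and convex along geodesics. $B(\cdot,P)$ is positively homogeneous and subadditive. Moreover, $B(y,\Delta(z))=-\langle y,z\rangle$.*

ii. *For all $y,r\in\mathbb R^m$, $\;g(P,\Delta(y))^2\ge2B(r,P)+2\langle r,y\rangle-|r|^2$. Equality implies $P=\Delta(y-r)$.*

iii. *$0\le g(P,\Delta(y))^2-|y|^2-2B(y,P)\le g(P,I_m)^2$.*

iv. *$B(-\mathbf 1_A,P)=\log\det P_A$ and $B(\mathbf 1_A,P)=\log\det(P^{-1})_A$. Also $B(y+c\mathbf 1,P)=B(y,P)-c\log\det P$ for $c\in\mathbb R$.*

v. *At a diagonal matrix, $B(y,\cdot)$ is differentiable and its differential is linear in $y$.*

*Proof.* (i) The assertions about $B(y,\cdot)$ follow from the second limit in (4). The others follow from the first limit and the convexity of $\phi_P$.

(ii) Put $d=g(P,\Delta(y))$. By (i),

$$B(r,P)+\langle r,y\rangle=B(r,P)-B(r,\Delta(y))\le|r|d\le(d^2+|r|^2)/2 .$$

Equality forces $d=|r|$, which settles the case $r=0$. If $r\neq0$, it also gives $B(r,P)-B(r,\Delta(y+r))=2|r|^2$, so $g(P,\Delta(y+r))\ge2|r|$. Thus $\Delta(y)$ is the midpoint of $P$ and $\Delta(y+r)$, and $P=\Delta(y-r)$.

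(iii) The lower bound is (ii) with $r=y$. The upper bound reads $\phi_P(y)-\phi_P(0)\le2B(y,P)$, which holds by convexity.

(iv) List the indices in $A$ first, and write $P=N\,\mathrm{diag}(P_A,Q)N^T$ with $N$ block lower unitriangular. Let $N_R$ be $N$ with its lower left block multiplied by $e^{-R/2}$. Then

$$g(P,\Delta(-R\mathbf 1_A))=g(\mathrm{diag}(e^RP_A,Q),N_R^{-1}N_R^{-T}).$$

Since $N_R\to I_m$, this equals $\{R^2|A|+2R\log\det P_A+O(1)\}^{1/2}+o(1)$, which gives the first formula. Inversion gives the second. In particular $B(c\mathbf 1,P)=-c\log\det P$. Subadditivity, applied with $c\mathbf 1$ and with $-c\mathbf 1$, gives the third.

(v) Let $y\ne0$. By (i),

$$|y|^2-|y|\,g(P,\Delta(z-y))\le B(y,P)-B(y,\Delta(z))\le|y|\,g(P,\Delta(z+y))-|y|^2 .$$

Both bounds vanish at $P=\Delta(z)$. Both have gradient $-\frac{d}{ds}\Delta(z+sy)|_{s=0}$ there, which is linear in $y$. ∎

For a geodesic (1), let $u_a$ be the $a$-th row of $U$ and $v_a$ the $a$-th column of $U^{-1}$, so that $\langle v_a,u_b\rangle=\delta_{ab}$. Write $|u|_t=|e^{t\Lambda/2}u|$ and define

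$$f_a(t)=\log|u_a|_t^2,\qquad f_a^*(t)=\log|v_a|_{-t}^2,\qquad f_{ab}=f_a+f_b+\log(1-\rho_{ab}^2).$$

By Lemma 1 (iv), these are the functions $B(y,\gamma(t))$ for $y=-\mathbf e_a$, $y=\mathbf e_a$ and $y=-\mathbf e_a-\mathbf e_b$, respectively. They are convex. The Cauchy–Schwarz inequality gives $f_a+f_a^*\ge0$.

### A.2. Proof of Theorem 1

Put $\Phi(\gamma)=\sum_iw_iB(r_i,\gamma(x_i))$. By (3), $\sum_iw_i\langle r_i,y_i\rangle=\mathrm{RSS}_L$. Lemma 1 (ii) therefore yields

$$G_n(\gamma)\ge \mathrm{RSS}_L+2\Phi(\gamma),\quad\text{with strict inequality if }\gamma\ne\gamma_L.\tag{5}$$

For parts (i) and (iv) it suffices to show that $\Phi(\gamma)\ge0$.

*Part (i), $m\le2$.* Write $r_i=c_i\mathbf 1+s_i\mathbf e_1$, with $s_i=0$ if $m=1$. Both $(c_i)$ and $(s_i)$ satisfy (3). The convex function $f_1$ lies above the concave function $-f_1^*$, so some affine function $z$ lies between them. By Lemma 1 (iv),

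$$B(r_i,\gamma(x_i))\ge-c_i\log\det\gamma(x_i)-s_iz(x_i).$$

Since $\log\det\gamma$ is also affine, the weighted sum of the right-hand sides is zero.

*Part (i), at most four design points.* Choose $t_1<\dots<t_4$ containing the design. Put $q_j=\sum_{i:x_i=t_j}w_ir_i$ and $B_j=B(\cdot,\gamma(t_j))$. Subadditivity gives $\Phi(\gamma)\ge\sum_jB_j(q_j)$.

Define $\alpha,\beta>0$ by $t_1=(1+\alpha)t_2-\alpha t_3$ and $t_4=(1+\beta)t_3-\beta t_2$. Then (3) becomes

$$(1+\alpha)q_1+q_2=\beta q_4,\qquad(1+\beta)q_4+q_3=\alpha q_1 .$$

Convexity in $t$ gives the first two inequalities below, and subadditivity gives the last two:

$$\begin{aligned}
B_1(q_1)&\ge(1+\alpha)B_2(q_1)-\alpha B_3(q_1),\\
B_4(q_4)&\ge(1+\beta)B_3(q_4)-\beta B_2(q_4),\\
B_2(q_2)&\ge\beta B_2(q_4)-(1+\alpha)B_2(q_1),\\
B_3(q_3)&\ge\alpha B_3(q_1)-(1+\beta)B_3(q_4).
\end{aligned}$$

The right-hand sides add up to zero.

*Part (iv).* Suppose that $\gamma(t)$ is diagonal. By Lemma 1 (i) and (v), there are linear functionals $F_0,F_1$ such that $B(y,\gamma(x))\ge F_0(y)+(x-t)F_1(y)$ for all $x$ and $y$. Now (3) gives $\Phi(\gamma)\ge0$.

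*Part (ii).* The case $m=1$ is ordinary least squares. Let $m=2$. The vectors $y_i+r_i$ have the same least squares line $\ell$, with residual sum of squares $4\,\mathrm{RSS}_L$. Applying part (i) to them gives

$$G_n(\gamma)-\mathrm{RSS}_L\ge\sum_iw_i\psi_i(\gamma(x_i)),$$

where

$$\psi_i(P)=g(P,\Delta(y_i))^2-\tfrac12g(P,\Delta(y_i+r_i))^2+|r_i|^2 .$$

The function $\psi_i$ and its gradient vanish at $\gamma_L(x_i)$.

By the Jacobi field formula for a symmetric space, the Hessian of $g(\cdot,\Delta(z+r))^2$ at $\Delta(z)$ has eigenvalue $2$ in the diagonal directions. In the off-diagonal direction its eigenvalue is $2s\coth s$, where $2s$ is the absolute difference of the two entries of $r$. The Hessian of $\psi_i$ at $\gamma_L(x_i)$ therefore has eigenvalues $1$ and $2s/\sinh2s$, the latter read as $1$ when $s=0$. These are positive. Since $\gamma$ is parametrized by its values at two design points, the claim follows for $m=2$.

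For general $m$, use the coordinates $(\log\gamma(t_1),\log\gamma(t_2))$, where $t_1\ne t_2$ are design points. Conjugation by diagonal matrices with entries $\pm1$ acts linearly in these coordinates, fixes $\gamma_L$ and preserves $G_n$. The coordinate space splits into its diagonal part and, for each $a<b$, the plane of $(a,b)$ entries. These subspaces carry distinct characters of the sign group. Hence the gradient at $\gamma_L$ lies in the diagonal part, and the Hessian is block diagonal.

On the diagonal part, $G_n$ is the ordinary least squares criterion. Varying only the $(a,b)$ entries changes only one $2\times2$ block of $\gamma$, and the case $m=2$ applies.

*Part (iii).* The first inequality is immediate. For the second we apply part (i) to random subsamples. The sampling scheme is borrowed from leveraged volume sampling (Dereziński et al., 2018). Put

$$V=\sum_{i<j}w_iw_j(x_i-x_j)^2,\qquad p_i=\frac{w_i}{2V}\sum_jw_j(x_i-x_j)^2 .$$

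The $p_i$ are positive and sum to one. Let $z_{ia}=(1,x_i,y_{ia})^T$. The Schur complement and Cauchy–Binet formulas give

$$V\cdot \mathrm{RSS}_L=\sum_{a=1}^m\sum_{i<j<l}w_iw_jw_l\det(z_{ia},z_{ja},z_{la})^2 .\tag{6}$$

Draw four indices independently from $(p_i)$, and give a drawn observation $i$ the weight $w_i/p_i$. Let $\tilde V$, $\widetilde{\mathrm{RSS}}_L$ and $\tilde G$ be the corresponding quantities for this subsample. By part (i), every geodesic satisfies

$$\tilde V\cdot\widetilde{\mathrm{RSS}}_L\le\tilde V\cdot\tilde G(\gamma),$$

the case $\tilde V=0$ being trivial. By (6), the left side has expectation $\binom43\,3!\,V\,\mathrm{RSS}_L=24V\,\mathrm{RSS}_L$.

Conditionally on any one draw, each of the six terms of $\tilde V$ has expectation $2V$, by the choice of $p_i$. The right side therefore has expectation $4\cdot12\,V\,G_n(\gamma)$. Hence $\mathrm{RSS}_L\le2G_n(\gamma)$. ∎

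### A.3. Proof of Theorem 2

Translate the covariate so that $t_3=0$, and number the observations so that $x_j=t_j$ for $j\le5$. Define $\alpha,\beta>0$ by $(1+\alpha)t_2=\alpha t_1$ and $(1+\beta)t_4=\beta t_5$. Let $w_1y_1^0,\dots,w_5y_5^0$ be

$$-\alpha\mathbf e_1,\qquad(1+\alpha)\mathbf e_1,\qquad-\mathbf e_1-\mathbf e_2,\qquad(1+\beta)\mathbf e_2,\qquad-\beta\mathbf e_2,$$

and let $y_i^0=0$ for $i>5$. These vectors satisfy (3). Thus $\gamma_L\equiv I_m$, and $\mathrm{RSS}_L$ is a positive constant times $R^2$. Moreover $\Phi(\gamma)=R\,H(\gamma)$, where

$$H(\gamma)=\alpha f_1(t_1)+(1+\alpha)f_1^*(t_2)+f_{12}(0)+(1+\beta)f_2^*(t_4)+\beta f_2(t_5).$$

For $T>0$, let $\gamma_T(t)$ be the direct sum of the following matrix and $I_{m-3}$:

$$U_3\,\mathrm{diag}\big(1,\;e^{T(t/t_4-1)},\;e^{T(t/t_2-1)}\big)\,U_3^T,\qquad
U_3=\begin{pmatrix}1&1&0\\1&0&1\\1&1&1\end{pmatrix}.$$

The rows of $U_3$ and the unit vectors represent the cycle matroid of $K_4$. This choice was suggested by the failure of base orderability in that matroid (Brualdi, 1969).

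The first two columns of $U_3^{-1}$ are $(1,0,-1)^T$ and $(1,-1,0)^T$. Since $t_1<t_2<0<t_4<t_5$, we obtain

$$f_1^*(t_2)=f_2^*(t_4)=\log2,\qquad f_1(t_1)\le\log2,\qquad f_2(t_5)\le\log2,$$

and $f_{12}(0)=\log(2e^{-T}+e^{-2T})\le\log3-T$.

Hence $H(\gamma_T)\le C-T$. Also $\sum_iw_ig(\gamma_T(x_i),I_m)^2\le C(1+T^2)$. Here $C>0$ depends only on the design and the weights. Lemma 1 (iii) gives

$$G_n(\gamma_T)\le \mathrm{RSS}_L+2R(C-T)+C(1+T^2).$$

Taking $T=R/C$ yields $\mathrm{RSS}_T\le \mathrm{RSS}_L-R^2/(2C)$ for large $R$. This proves (i).

For an arbitrary geodesic, convexity and $f_1\ge-f_1^*$ give

$$f_1(0)\ge(1+\alpha)f_1(t_2)-\alpha f_1(t_1)\ge-(1+\alpha)f_1^*(t_2)-\alpha f_1(t_1).$$

The analogous bound holds for $f_2(0)$. Therefore $H(\gamma)\ge\log\{1-\rho_{12}(0)^2\}$. By (5), a global minimizer has $H(\gamma)\le-R/(4C)$. This proves (ii).

The first assertion of (iii) follows from Theorem 1 (iv). Since $\hat\gamma(x_0)$ is not diagonal, conjugation by some diagonal sign matrix changes it. That conjugation preserves $G_n$. ∎

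### A.4. Proof of Theorem 3

Replicating each observation a number of times inversely proportional to its kernel weight reduces the theorem to the case $w_i=1$.

#### The combinatorial problem

An instance of three-dimensional matching consists of disjoint sets $\mathcal X,\mathcal Y,\mathcal Z$ of size $q$ and $k$ triples in $\mathcal X\times\mathcal Y\times\mathcal Z$. We use the following theorem of Petrank (1994). There is $\varepsilon_0\in(0,1)$ such that, for instances in which every element lies in at most three triples, it is NP-hard to distinguish between these cases:

- (Yes) There are $q$ disjoint triples.
- (No) Every family of disjoint triples has at most $(1-\varepsilon_0)q$ members.

We may assume that every element lies in some triple, so that $q\le k\le3q$. We may also assume that $k$ exceeds any given constant. All $o(\cdot)$ and $O(\cdot)$ terms below refer to $k\to\infty$ and are uniform in the instance, the geodesic and $L$.

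Write $\deg$ for the number of triples containing an element. Construct a graph with three layers of $k$ vertices each.

- The first layer has one positive vertex for each $x\in\mathcal X$ and $\deg(z)-1$ negative vertices for each $z\in\mathcal Z$.
- The middle layer consists of the triples.
- The last layer has one positive vertex and $\deg(y)-1$ negative vertices for each $y\in\mathcal Y$.

Join each outer vertex to the triples that contain its element. A vertex has at most three neighbors in each adjacent layer, and there are at most $6k$ edges. Call a path *good* if it has one vertex in each layer and its two ends have the same sign. Put $\varepsilon_1=\varepsilon_0/3$.

**Lemma 2.** *In case (Yes) there are $k$ vertex-disjoint good paths. In case (No) there are at most $(1-\varepsilon_1)k$.*

*Proof.* In case (Yes), join the $q$ disjoint triples to their positive neighbors. Every element lies in exactly $\deg-1$ of the other triples, so these can be joined to distinct negative vertices on both sides.

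Conversely, take disjoint good paths, of which $q-d_1$ are positive and $k-q-d_2$ are negative. The triples on positive paths have distinct $\mathcal X$ elements and distinct $\mathcal Y$ elements. If $d_z$ negative vertices of $z\in\mathcal Z$ are unused, then at most $1+d_z$ of these triples contain $z$. Since $\sum_zd_z=d_2$, deleting at most $d_2$ of them leaves a disjoint family. In case (No) this gives $d_1+d_2\ge\varepsilon_0q\ge\varepsilon_1k$. ∎

#### The data

Let $m=5k$, and identify the vertices with $3k$ of the coordinates. Put $\tau_a=-2,0,2$ for a vertex $a$ in the first, middle and last layer, respectively. Let $\chi_a=\pm1$ be the sign of an outer vertex, and let $\chi_a=0$ in the middle layer. Let $n_a^\pm$ be the number of neighbors $b$ of $a$ with $\tau_b=\tau_a\pm2$. Set

$$T=k\log2,\qquad W=k^5\log2,\qquad\kappa=2kL^2,\qquad c_a^\pm=W-4Tn_a^\pm\mp T\chi_a/2>0 .$$

The observations are:

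- $k$ copies of $I_m$ at each of $x=L$ and $x=-L$;
- for each vertex $a$, the response $\Delta(2\kappa W\mathbf e_a)$ at $\tau_a$, and the responses $\Delta(-\kappa c_a^\pm\mathbf e_a)$ at $\tau_a\pm1$;
- for each edge $ab$, the response $\Delta(-4\kappa T(\mathbf e_a+\mathbf e_b))$ at $s_{ab}=(\tau_a+\tau_b)/2$.

All diagonal entries are powers of 2 with polynomially bounded integer exponents. The data can therefore be written out in polynomial time.

For a geodesic (1), a vertex $a$ and an edge $ab$, define

$$\begin{aligned}
X_a&=f_a(\tau_a-1)+2f_a^*(\tau_a)+f_a(\tau_a+1)\ge0,\\
\sigma_a&=\{f_a(\tau_a+1)-f_a(\tau_a-1)\}/2,\\
M_{ab}&=-\log\{1-\rho_{ab}(s_{ab})^2\}\ge0,
\end{aligned}$$

and

$$J(\gamma)=|\lambda|^2+2W\sum_aX_a-8T\sum_{\text{edges }ab}M_{ab}-2T\sum_a\chi_a\sigma_a .\tag{7}$$

The data were chosen so that $2\sum_iB(y_i,\gamma(x_i))=\kappa\{J(\gamma)-|\lambda|^2\}$.

Let $Z=\sum_i|y_i|^2$, which is the value of $G_n$ at the constant geodesic $I_m$. Let $\delta=g(\gamma(0),I_m)$. By the triangle inequality, the observations at $\pm L$ contribute between $\kappa|\lambda|^2$ and $2k(L|\lambda|+\delta)^2$ to $G_n$. There are at most $15k$ other observations, all in $[-3,3]$. Applying Lemma 1 (iii) to them gives

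$$0\le G_n(\gamma)-Z-\kappa J(\gamma)\le2k(2L|\lambda|\delta+\delta^2)+15k(3|\lambda|+\delta)^2 .\tag{8}$$

#### An upper bound in case (Yes)

**Lemma 3.** *There is an absolute constant $C$ such that, in case (Yes),*

$$\mathrm{RSS}_T\le Z+\kappa kT^2\{-84/5+C/L+o(1)\}.$$

*Proof.* Take $k$ disjoint good paths. Extend each path $(a,b,c)$, listed in layer order, to a block of five coordinates by adding two coordinates that are not vertices. Put $\sigma=2\chi_aT/5$ and $\eta=\sqrt T$. On this block define

$$\gamma(t)=e^{\sigma t}\,U_5\,\mathrm{diag}\big(1,\;e^{\eta+2Tt},\;e^{\eta-2T(t+2)},\;e^{\eta+2T(t-2)},\;e^{\eta-2Tt}\big)\,U_5^T,$$

$$U_5=\begin{pmatrix}1&1&0&0&0\\1&0&1&1&0\\1&0&0&0&1\\1&1&1&0&0\\1&0&0&1&1\end{pmatrix}.$$

The matrix $U_5$ is invertible, and the first three columns of its inverse are

$$(1,0,-1,0,-1)^T,\qquad(1,-1,0,0,-1)^T,\qquad(1,-1,0,-1,0)^T .$$

For $j\in\{a,b,c\}$, substitution gives

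$$0\le f_j(t)-\sigma t\le2e^{\eta-2T}\ \text{ at }t=\tau_j\pm1,\qquad 0\le f_j^*(\tau_j)+\sigma\tau_j\le2e^{-\eta}.$$

Thus $\sigma_j=\sigma+o(1)$ and $X_j\le8e^{-\eta}$. In particular, $W\sum_jX_j=o(1)$ when the sum runs over all vertices.

On each of the two path edges, $1-\rho^2\le5e^{\eta-2T}$. Hence $M_{ab}$ and $M_{bc}$ are at least $2T-\eta-\log5$. Edges outside the paths make non-positive contributions to (7). Each block contributes $5\sigma^2+16T^2$ to $|\lambda|^2$. For the block diagonal geodesic we conclude that

$$J(\gamma)\le kT^2\left\{\tfrac45+16-32-\tfrac85+o(1)\right\}=kT^2\left\{-\tfrac{84}5+o(1)\right\}.$$

Both $|\lambda|^2$ and $\delta^2$ are $O(kT^2)$, so the right side of (8) is $O(\kappa kT^2/L)$. ∎

#### A lower bound for all geodesics

We must now exclude the possibility that a geodesic without this block structure does substantially better. The following counting lemma prevents different edges from sharing the same large eigenvalues of $\Lambda$. Write $x_+=\max(x,0)$.

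**Lemma 4.** *For $a=1,\dots,p$, let $v_a,\tilde u_a\in\mathbb R^m$ and let $\tau_a$ be an integer. Suppose that $\langle v_a,\tilde u_b\rangle=\delta_{ab}$ whenever $\tau_a\ge\tau_b$. Put*

$$\mu_a=-\log\big(|v_a|_{-\tau_a}^2\,|\tilde u_a|_{\tau_a-1}^2\big).$$

*Then $\#\{j:\lambda_j>\theta\}\ge\#\{a:\mu_a>\theta+2\log p\}$ for every real $\theta$. Consequently,*

$$\sum_j(\lambda_j)_+^2\ge\sum_a(\mu_a-2\log p)_+^2 .$$

*Proof.* Let $\Pi$ be the projection onto the coordinates $j$ with $\lambda_j>\theta$. Put

$$\alpha_a=e^{\theta\tau_a/2}|v_a|_{-\tau_a},\qquad\beta_b=e^{-\theta(\tau_b-1)/2}|\tilde u_b|_{\tau_b-1}.$$

We apply the Cauchy–Schwarz inequality to

$$v_{aj}\tilde u_{bj}=\big(v_{aj}e^{-\tau_a\lambda_j/2}\big)\big(\tilde u_{bj}e^{(\tau_b-1)\lambda_j/2}\big)\,e^{(\tau_a-\tau_b+1)\lambda_j/2}.$$

If $\tau_a\ge\tau_b$, summing over $\lambda_j\le\theta$ gives $|\langle v_a,(I_m-\Pi)\tilde u_b\rangle|\le\alpha_a\beta_b$. If $\tau_a<\tau_b$, then $\tau_a-\tau_b+1\le0$, and summing over $\lambda_j>\theta$ gives $|\langle v_a,\Pi\tilde u_b\rangle|\le\alpha_a\beta_b$. In both cases $N_{ab}=\langle v_a,\Pi\tilde u_b\rangle$ satisfies

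$$|N_{ab}-\delta_{ab}|\le\alpha_a\beta_b .$$

Restrict $N$ to the indices with $\mu_a>\theta+2\log p$. For these, $\alpha_a\beta_a=e^{(\theta-\mu_a)/2}<1/p$. If $Nz=0$, then $|z_a|\le\alpha_a\sum_b\beta_b|z_b|$. Multiplying by $\beta_a$ and summing shows that $z=0$. The restricted matrix is thus non-singular, and its order is at most $\mathrm{rank}\,\Pi$. This is the first assertion. The second follows on integrating against $2\theta\,d\theta$ over $\theta>0$. ∎

We apply Lemma 4 with $v_b$ the columns of $U^{-1}$ and with two choices of $\tilde u_b$. The choice $\tilde u_b=u_b$ gives

$$\mu_b=-f_b^*(\tau_b)-f_b(\tau_b-1)=\sigma_b-X_b/2.\tag{9}$$

If $ab$ is an edge with $\tau_a<\tau_b$, we may instead take $\tilde u_b=u_b-\zeta u_a$, where the scalar $\zeta$ minimizes $|\tilde u_b|_{\tau_b-1}$. This multiplies the squared norm by $1-\rho_{ab}(s_{ab})^2$, so

$$\mu_b=\sigma_b-X_b/2+M_{ab}.\tag{10}$$

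Any combination of these choices satisfies the hypothesis of Lemma 4, because $\tilde u_b-u_b$ involves only an earlier layer.

**Lemma 5.** *Suppose that $J(\gamma)\le0$. Then $\sum_aX_a=o(1)$. Among the edges with $|\rho_{ab}(s_{ab})|\ge3/4$, every vertex has at most one leading to each adjacent layer. Each such edge satisfies $|\sigma_a-\sigma_b|\le1$.*

*Proof.* The derivative of $f_a$ is a convex combination of the $\lambda_j$, so $|\sigma_a|\le|\lambda|$. Lemma 4 with $p=1$ and (10) then give $M_{ab}\le2|\lambda|+X_b/2$ for every edge with $\tau_a<\tau_b$. Substituting into (7),

$$0\ge J(\gamma)\ge|\lambda|^2-100kT|\lambda|+(2W-12T)\sum_aX_a .$$

Hence $\sum_aX_a\le2500k^2T^2/(2W-12T)=O(1/k)$.

Write $X_a=2o_a+2o_a'$, where

$$o_a=\tfrac12\{f_a(\tau_a-1)+f_a(\tau_a+1)\}-f_a(\tau_a),\qquad o_a'=f_a(\tau_a)+f_a^*(\tau_a).$$

Both terms are non-negative, so both are $o(1)$. Define the unit vectors $\xi_a(t)=e^{t\Lambda/2}u_a/|u_a|_t$, and put $\xi_a=\xi_a(\tau_a)$. Then $\rho_{ab}(t)=\langle\xi_a(t),\xi_b(t)\rangle$ and

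$$\xi_a(\tau_a\pm1)=e^{-o_a/2}\,e^{\pm(\Lambda-\sigma_aI_m)/2}\,\xi_a .\tag{11}$$

Since $\cosh\ge1$, (11) gives $\langle\xi_a(\tau_a+1)+\xi_a(\tau_a-1),\xi_a\rangle\ge2e^{-o_a/2}$. Therefore $|\xi_a(\tau_a\pm1)-\xi_a|=o(1)$, and every edge satisfies

$$\rho_{ab}(s_{ab})=\langle\xi_a,\xi_b\rangle+o(1).\tag{12}$$

Let $b\ne b'$ lie in the same layer. The unit vector in the direction $e^{-\tau_b\Lambda/2}v_b$ is orthogonal to $\xi_{b'}$, and its inner product with $\xi_b$ is $e^{-o_b'/2}=1-o(1)$. Thus $\langle\xi_b,\xi_{b'}\rangle=o(1)$, and so

$$\langle\xi_a,\xi_b\rangle^2+\langle\xi_a,\xi_{b'}\rangle^2\le1+o(1).$$

Since $2(3/4)^2>1$, this and (12) prove the second assertion.

Finally, averaging the two squared norms in (11) gives

$$\sum_j\xi_{aj}^2\cosh(\lambda_j-\sigma_a)=e^{o_a}=1+o(1).$$

All but $o(1)$ of the squared norm of $\xi_a$ is therefore carried by $\{j:|\lambda_j-\sigma_a|\le1/2\}$. If $|\sigma_a-\sigma_b|>1$, the sets for $a$ and $b$ are disjoint, and (12) gives $\rho_{ab}(s_{ab})=o(1)$. ∎

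Call an edge *strong* if $|\rho_{ab}(s_{ab})|\ge0.95$. When $J(\gamma)\le0$, Lemma 5 shows that the strong edges partition the vertices into paths of one, two or three vertices. Each path meets each layer at most once.

**Lemma 6.** *If $J(\gamma)\le0$ and exactly $k-d$ of these paths are good, then*

$$J(\gamma)\ge-\tfrac15(84k-4d)T^2-o(kT^2).$$

*Proof.* An edge that is not strong has $M_{ab}\le3$. Such edges contribute $O(kT)$ to (7) in total.

Apply Lemma 4 to all $p=3k$ vertices. Use (10) when a vertex has a strong edge to the preceding layer, and (9) otherwise. This bounds $\sum_j(\lambda_j)_+^2$ from below. Apply it again with $(\Lambda,\tau_a)$ replaced by $(-\Lambda,-\tau_a)$, using strong edges to the following layer. This changes $\sigma_a$ to $-\sigma_a$ and bounds $\sum_j(-\lambda_j)_+^2$.

For a path $\pi$, let $\sigma_\pi$ be the value of $\sigma_a$ at its first vertex. By Lemma 5, $|\sigma_a-\sigma_\pi|\le2$ and $X_a/2\le1$ on $\pi$. Put $\omega=2\log(3k)+3$ and $z_\pi=(|\sigma_\pi|-\omega)_+$.

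In the first application, the first vertex of $\pi$ contributes at least $(\sigma_\pi-\omega)_+^2$. In the second, the last vertex contributes at least $(-\sigma_\pi-\omega)_+^2$. These two bounds sum to $z_\pi^2$. The remaining terms correspond to edges, and we obtain

$$|\lambda|^2\ge\sum_\pi\Big[z_\pi^2+\sum_{ab\in\pi}\big\{(M_{ab}-\omega+\sigma_\pi)_+^2+(M_{ab}-\omega-\sigma_\pi)_+^2\big\}\Big].\tag{13}$$

For all real $M$ and $\sigma$,

$$(M+\sigma)_+^2+(M-\sigma)_+^2-8TM\ge2\min(|\sigma|,2T)^2-8T^2 .\tag{14}$$

To see this, assume $\sigma\ge0$ and put $s=\min(\sigma,2T)$. The inequality $x_+^2\ge2cx-c^2$ holds for $c\ge0$. Apply it to the two terms with $c=2T+s$ and $c=2T-s$. The left side of (14) is then at least $4s\sigma-2s^2-8T^2\ge2s^2-8T^2$.

Let $\pi$ have $\nu$ vertices, and put $\chi_\pi=\sum_{a\in\pi}\chi_a$. Insert (13) into (7), drop the non-negative terms $2WX_a$, and apply (14) with $M=M_{ab}-\omega$. The contribution of $\pi$ is at least

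$$z_\pi^2+2(\nu-1)\min(z_\pi,2T)^2-2T|\chi_\pi|z_\pi-8(\nu-1)T^2-O(T\omega).$$

Since $|\chi_\pi|\le2$, the main term is non-decreasing in $z_\pi$ for $z_\pi\ge2T$. Minimizing the quadratic on $[0,2T]$ gives the lower bound

$$-T^2\Big\{8(\nu-1)+\frac{\chi_\pi^2}{2\nu-1}\Big\}-O(T\omega).$$

The quantity in braces is $84/5$ for a good path. For any other path it is at most $1$, $25/3$ or $16$ when $\nu=1$, $2$ or $3$, respectively, and hence at most $16\nu/3$. The paths that are not good contain $3d$ vertices in total. Therefore

$$J(\gamma)\ge-T^2\{\tfrac{84}5(k-d)+16d\}-O(kT\omega).$$

Since $\omega=o(T)$, the lemma follows. ∎

#### Completion of the proof

Fix an integer $L>3$ with $C/L\le\varepsilon_1/10$, where $C$ is the constant in Lemma 3. Put $\varepsilon=\varepsilon_1/100$ and

$$F(\gamma)=\frac{G_n(\gamma)-Z}{\kappa kT^2}+\frac{84}5 .$$

An $\varepsilon$-optimal geodesic satisfies $G_n(\gamma)\le \mathrm{RSS}_L\le Z$, so $J(\gamma)\le0$ by (8). Let $k-d(\gamma)$ be the number of good paths formed by its strong edges. Lemma 6 and (8) give

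$$F(\gamma)\ge\frac{4d(\gamma)}{5k}-o(1).\tag{15}$$

Applied to a global minimizer, (15) yields

$$\mathrm{RSS}_L-\mathrm{RSS}_T\le Z-\mathrm{RSS}_T\le17\kappa kT^2.\tag{16}$$

For large $k$, Lemma 3 gives $\min F\le0.2\,\varepsilon_1$ in case (Yes). Lemma 2 and (15) give $\min F\ge0.7\,\varepsilon_1$ in case (No).

*Task (i).* The numbers $\mathrm{RSS}_L$, $Z$ and $T^2$ are rational multiples of $(\log2)^2$, with coefficients computable in polynomial time. By (16), a solution of task (i) determines $\min F$ within $0.17\,\varepsilon_1$. This separates the two cases.

*Task (ii).* The edges between the first two layers have $s_{ab}=-1=x_0$. Keep those whose reported correlation has absolute value at least $0.85$. They include all strong edges between these layers. Their true correlations have absolute value at least $3/4$, so they form a matching by Lemma 5.

Give each matched middle vertex the sign of its partner. Compute a maximum matching between these middle vertices and their neighbors of the same sign in the last layer. This takes polynomial time and produces at least $k-d(\gamma)$ disjoint good paths.

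In case (Yes), (16) gives $F(\gamma)\le0.37\,\varepsilon_1$, so $d(\gamma)<\varepsilon_1k$ by (15). The procedure then finds more than $(1-\varepsilon_1)k$ disjoint good paths. By Lemma 2 this is impossible in case (No). Hence task (ii) also separates the two cases. ∎
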